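\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nb}{\overline{\N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Erl}{\mathrm{Erl}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Product form and Erlang's formula for loss networks\\ with infinite mean service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncontrolled loss networks with Poisson arrivals and infinite mean service times, to which the classical insensitivity theorem does not apply. We first prove a transient form of that theorem, for constant arrival rates and arbitrary service distributions: on average over time, the recently arrived customers follow Erlang's product form with truncated means, up to an explicit error which depends on neither the routing nor the capacities. We then take fat tails with index $\alpha\in(0,1)$, positive Markov modulated arrival rates multiplied by $n^\gamma$, service times divided by $n$ and capacities of order $n^{\gamma-\alpha}$. For every routing matrix and every $\gamma>\alpha$ (under Cram\'er's condition if $\gamma>1$), the network started empty converges to the unique solution of a fractional complementarity system, whose acceptance probabilities factorize over the resources at almost every time. If the columns of the routing matrix generate the integer lattice, the free capacities are asymptotically independent and geometric, in the sense of occupation measures. For the $M/G/C/C$ queue with such tails, Erlang's loss formula is replaced by a generalized arcsine law.
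\end{abstract}

\section{Introduction and notation}

\subsection{Model and related work}

An infinite server queue whose service times have infinite mean never stabilizes. Rabehasaina \cite{R18} considered such queues with Markov switching and service time tails of order $t^{-\alpha}$, $\alpha\in(0,1)$. He proved that, when arrivals are fast, the rescaled content converges to an integral of the switching chain against the kernel $t^{-\alpha}$, and so grows like $t^{1-\alpha}$. Any finite pool of servers is therefore exhausted sooner or later, and the infinite server model then ceases to be informative. We determine what happens from that time on, when the customers who find no room are lost.

Our model is the standard uncontrolled loss network \cite{K86,ZZ09}. There are $d$ resources, with capacities $C\in\N^d$, and $k$ classes of customers. The routing matrix $A\in\N^{d\times k}$ has nonzero columns $A_1,\dots,A_k$, and a customer of class $j$ holds $A_{ij}$ units of resource $i$ throughout its service. Class $j$ arrives according to a Poisson process with rate $\lambda_j>0$, and its service times are distributed as a random variable $L_j\in(0,\infty)$. All arrival processes and service times are independent. Let $Z(t)\in\N^k$ count the customers in service, and put
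\[
X(t)=C-AZ(t),\qquad \chi_j(t)=\ind_{[X(t)\ge A_j]} .
\]
Thus $X(t)$ is the vector of free capacities. A class $j$ customer arriving at time $t$ is accepted if $\chi_j(t-)=1$ and is lost otherwise. The case $k=d=1$, $A=1$ is Erlang's $M/G/C/C$ queue. The following results are the closest to ours.
\begin{itemize}
\item \emph{Insensitivity.} If the means are finite, the stationary law of $Z$ is proportional to $\prod_j(\lambda_j\E L_j)^{z_j}/z_j!$ on $\{Az\le C\}$. This is due to Sevastyanov \cite{S57} for one class and to Burman, Lehoczky and Lim \cite{BLL84} for networks; see also \cite{Z07}, and \cite{V13} for rates of convergence under hazard rate conditions. Kelly \cite{K86} deduced from this product form that the resources of a large network \emph{in equilibrium} block independently.
\item \emph{Dynamics with exponential service times.} Hunt and Kurtz \cite{HK94} showed that fluid limits are driven by the stationary laws of a reflected random walk, which describes the free capacities. Out of equilibrium this walk is in general not reversible, and the acceptance probabilities have no product form \cite{Z00}. Uniqueness of the limiting dynamics has been established for particular networks only; see the discussion in \cite{AFRT06}.
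\item \emph{Dynamics with general service times.} For one class and one resource, Chakraborty and Honnappa \cite{CH19} and Wang and Chakraborty \cite{WC26} obtained fluid limits described by Volterra equations and by a Volterra reflection problem. There the service distribution and the time horizon are fixed while the arrival rate grows.
\end{itemize}
With infinite means the stationary weights above are infinite, and there is no equilibrium to start from. We show that the product form survives nonetheless. For fat tails it even holds throughout the transient phase, and it leads to a uniquely solvable limiting equation for every network. We do not know of an earlier insensitivity theorem without a first moment.

We use the following notation. Inequalities, products, quotients and logarithms of vectors are taken coordinatewise, and $e_j$ is the $j$th unit vector. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. The Fourier transform is $\hat f(\xi)=\int e^{-i\xi t}f(t)dt$, and $s_\alpha=\sin(\pi\alpha)/\pi$. The truncated loads are
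\[
\rho_j(h)=\lambda_j\E[L_j\wedge h],\qquad \rho(h)=\sum_{j=1}^k\rho_j(h).
\]
For $x\in\N^d$, $\Erl_h(x)$ is the probability on $\{z\in\N^k:Az\le x\}$ proportional to $\prod_j\rho_j(h)^{z_j}/z_j!$. The compactification of $\N$ is $\Nb=\N\cup\{\infty\}$. For $q\in[0,1]^d$, $\mathcal G_q$ is the product probability on $\Nb^d$ whose $i$th factor gives mass $(1-q_i)q_i^m$ to $m\in\N$ if $q_i<1$, and is $\delta_\infty$ if $q_i=1$. Finally, $\mathcal D(\cdot|\cdot)$ denotes a conditional distribution and $d_{TV}$ the total variation distance.

\subsection{Rescaling}\label{sec:rescale}

For the scaling limit we assume fat tails,
\begin{equation}\label{tail}
\PP(L_j>t)\sim\kappa_jt^{-\alpha},\qquad t\to\infty,
\end{equation}
with $\alpha\in(0,1)$ and $\kappa_j>0$. Let $Y$ be a continuous time Markov chain with finite state space, not depending on $n$, and let $\lambda_j(y)>0$ for all classes $j$ and states $y$. Fix $\gamma>\alpha$ and put $N=n^{\gamma-\alpha}$, where $n\to\infty$ need not be an integer. The $n$th network starts empty and satisfies the following.
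\begin{itemize}
\item[\bf(S1)] Given $Y$, class $j$ arrives according to a Poisson process with intensity $n^\gamma\lambda_j(Y(t))$.
\item[\bf(S2)] Its service times are distributed as $L_j/n$.
\item[\bf(S3)] The capacities satisfy $C^{(n)}/N\to c\in(0,\infty)^d$.
\end{itemize}
The speeds of arrivals, services and switching are those of the fast arrivals regime of \cite{R18}, and (S3) puts the capacities on the scale of the infinite server content. Unlike in \cite{R18}, the chain modulates the rates of separate classes rather than the sizes of simultaneous batches. When $\gamma=1$ and there is no switching, we are simply observing a network with fixed arrival rates and service distributions over times of order $n$. When $\gamma>1$, and only then, we also assume Cram\'er's condition
\[
{\bf(C)}\qquad \limsup_{|\xi|\to\infty}|\E e^{i\xi L_j}|<1,\qquad j=1,\dots,k,
\]
which holds as soon as each law has an absolutely continuous component.

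\section{Statement of results and organization of paper}

The first result involves no rescaling and no assumption on the service distributions. For $t\ge h$, let $Z^h(t)\in\N^k$ count the customers present at time $t$ who arrived during $(t-h,t]$. Let $X^h(t)=X(t)+AZ^h(t)$ be the capacity which the older customers leave to them.

\begin{theorem}[Transient insensitivity]\label{th:ins}
Let the arrival rates be constant and the service distributions arbitrary. Start from any feasible set of customers with given departure times, $D$ of which lie in $(0,T]$. Then, for $0<h<T$,
\begin{equation}\label{ins}
\frac1T\int_h^T\E\, d_{TV}\Big(\mathcal D\big(Z^h(t)\,\big|\,X^h(t)\big),\ \Erl_h(X^h(t))\Big)dt\le 3\Big(e^{\rho(h)}\,\frac{h\rho(T)}T\Big)^{1/2}+\frac{hD}T .
\end{equation}
\end{theorem}

Since $\rho(T)=o(T)$ for all service distributions, the right hand side tends to $0$ as $T\to\infty$ with $h$ and $D$ fixed, uniformly in $A$ and $C$. For infinite means this has the following consequence.

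\begin{cor}\label{cor:mix}
Fix the arrival rates and the service distributions, with $\E L_j=\infty$ for all $j$, and suppose that every unit vector of $\R^d$ is a column of $A$. Consider a sequence of networks started empty, with arbitrary capacities, and observe the $n$th one at an independent time $\tau_n$, uniform on $[0,T_n]$, where $T_n\to\infty$. Then every limit point of the law of $X(\tau_n)$ on $\Nb^d$ is a mixture of the laws $\mathcal G_q$, $q\in[0,1]^d$.
\end{cor}

For fat tails we can determine how the parameter $q$ evolves. Put $\nu_j(t)=\kappa_j\lambda_j(Y(t))$. We say that a measurable function $a:[0,\infty)\to(0,1]^k$ solves the \emph{limiting system} if
\begin{equation}\label{lim1}
z_j(t):=\int_0^t\frac{\nu_j(s)a_j(s)}{(t-s)^\alpha}\,ds\quad\text{satisfies}\quad Az(t)\le c\quad\text{for all }t\ge0,
\end{equation}
and if for almost every $t$ there is $q(t)\in(0,1]^d$ such that
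\begin{equation}\label{lim2}
a_j(t)=\prod_{i=1}^dq_i(t)^{A_{ij}}\ \text{ for all }j,\qquad q_i(t)=1\ \text{ whenever }(Az(t))_i<c_i .
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $A$ be any routing matrix. Assume \eqref{tail} and {\rm(S1)--(S3)} with $\gamma>\alpha$, as well as {\rm(C)} if $\gamma>1$.
\begin{itemize}
\item {\bf Uniqueness.} For every path of $Y$, the system \eqref{lim1}--\eqref{lim2} has a solution $a$, which is unique up to null sets.
\item {\bf Convergence.} Let $S_j^{(n)}(t)$ be the number of class $j$ customers accepted during $[0,t]$. For every $t\ge0$, in probability,
\begin{equation}\label{conv1}
\frac{Z^{(n)}(t)}{n^{\gamma-\alpha}}\longrightarrow z(t),\qquad \frac{S_j^{(n)}(t)}{n^\gamma}\longrightarrow\int_0^t\lambda_j(Y(s))\,a_j(s)\,ds .
\end{equation}
\item {\bf Independent geometric free capacities.} If moreover $A\Z^k=\Z^d$, then $q$ is determined by $a$, and for every $t\ge0$ and every continuous $g$ on $\Nb^d$, in probability,
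\begin{equation}\label{conv2}
\int_0^tg(X^{(n)}(s))\,ds\longrightarrow\int_0^t\Big(\int g\,d\mathcal G_{q(s)}\Big)ds .
\end{equation}
\end{itemize}
\end{theorem}

Relation \eqref{lim2} is Kelly's independent blocking formula, valid here at almost every time in a network which has no equilibrium. The limit does not depend on $\gamma$, and depends on the service distributions only through $\alpha$ and the $\kappa_j$. Note that for $\gamma\le1$ a typical service time is at most of the order of an interarrival time, so that the separation of time scales on which \cite{HK94} relies is not available. As in \cite{HK94}, the statement on $X^{(n)}$ concerns occupation measures, and we make no claim about its law at a fixed time.

\begin{cor}[Erlang's formula for fat tails]\label{cor:erlang}
Consider the $M/G/C/C$ queue started empty, with a fixed arrival rate $\lambda$ and a fixed service distribution satisfying \eqref{tail}. Define $T_C$ by $\lambda\E[L\wedge T_C]=C$, and put
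\[
B(t)=\frac{\sin\pi\alpha}\pi\int_{1/t}^1x^{-\alpha}(1-x)^{\alpha-1}dx,\qquad t\ge1 .
\]
Let $1\le t_1<t_2$ and $m\in\N$. As $C\to\infty$, the fraction of customers lost during $[t_1T_C,t_2T_C]$, and the fraction of that period with exactly $m$ idle servers, converge in probability to the averages over $[t_1,t_2]$ of $B$ and of $B(1-B)^m$ respectively.
\end{cor}

For $\alpha=1/2$ this reads $B(t)=\frac2\pi\arccos(t^{-1/2})$. For a general network the long time behaviour of the limit is also explicit: whatever the arrival rates, it ends up holding as many customers as its capacities allow.

\begin{cor}\label{cor:lp}
For every path of $Y$, the solution of \eqref{lim1}--\eqref{lim2} satisfies
\[
\lim_{t\to\infty}\sum_jz_j(t)=\max\Big\{\sum_jx_j:\ x\in[0,\infty)^k,\ Ax\le c\Big\}.
\]
\end{cor}

The proof of Theorem \ref{th:main} has three parts.
\begin{itemize}
\item The likelihood of a trajectory is symmetric in time, up to a factor $e^{\rho(T)}$. This bounds the entropy production and gives Theorem \ref{th:ins}, hence a detailed balance relation on short time windows.
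\item The same symmetry shows that the parameters of this relation do not oscillate on intermediate scales. We borrow here the forward and backward martingales of Lyons and Zheng \cite{LZ88}. These first two parts play the roles of the one block and two blocks estimates of Guo, Papanicolaou and Varadhan \cite{GPV88}.
\item Both relations linking $a$, $q$ and $z$ in \eqref{lim2} are nonlinear, and the usual monotonicity argument does not give uniqueness by itself. We show that solutions have one sided limits and, to the right of each time, half a derivative in a Besov sense. This is enough to freeze the coefficients.
\end{itemize}
Subsection \ref{sec:prelim} contains three lemmas. Theorem \ref{th:ins} and Corollary \ref{cor:mix} are proved in Subsection \ref{sec:ins}, and Theorem \ref{th:main} in Subsections \ref{sec:conv} and \ref{sec:uniq}. Section \ref{sec:comp} deals with the computation of the limit and proves Corollaries \ref{cor:erlang} and \ref{cor:lp}.

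\section{Proofs of Theorems \ref{th:ins}, \ref{th:main} and Corollary \ref{cor:mix}}

\subsection{Preliminary results}\label{sec:prelim}

Consider the setting of Theorem \ref{th:ins}. Let $C(t)$ be the capacity not held by the initial customers at time $t$, a nondecreasing right continuous function. Any other customer is identified with the triple $(j,s,u)$ of its class, arrival time and departure time, and is present during $[s,u)$. The offered customers form a Poisson process whose intensity is the restriction to $\{s>0\}$ of
\[
\mu(\{j\}\times ds\times du)=\lambda_j\,ds\,\PP(s+L_j\in du)=\lambda_j\,du\,\PP(u-L_j\in ds).
\]
If $I$ is an interval of length $h$, the class $j$ parts of $\{s\in I,u\notin I\}$ and of $\{s\notin I,u\in I\}$ both have mass $\rho_j(h)$.

When $\mu(B)<\infty$, let $\Lambda_B=\sum_{m\ge0}(\mu|_B)^{\otimes m}/m!$, seen as a measure on the finite subsets of $B$. It has mass $e^{\mu(B)}$ and factorizes over disjoint sets. We use the likelihood formula for marked point processes \cite[Section 7.3]{DVJ}: a process on $B$ with bounded conditional intensity $\ell\,d\mu$ has density $\prod_\omega\ell\cdot\exp(-\int_B\ell\,d\mu)$ at $\omega$ with respect to $\Lambda_B$.

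Any finite set $\omega$ of customers defines $X(t)=C(t)-\sum_{(j,s,u)\in\omega}A_j\ind_{[s\le t<u]}$, and hence $\chi_j(t)$. For $0\le t<t'$ put
\[
w_{t,t'}(\omega)=\ind_{[X\ge0\text{ on }[t,t']]}\exp\Big(-\sum_j\lambda_j\int_t^{t'}\chi_j(r)\,dr\Big).
\]
This depends only on the customers with $s\le t'$ and $u>t$. By the likelihood formula, the set of customers accepted during $(0,T]$ has density $w_{0,T}$ with respect to $\Lambda_{\{0<s\le T\}}$.

\begin{lemma}[Time reversal]\label{lem:rev}
Let $0\le t<t'$, $B=\{s>0,\ t<u\le t'\}$ and $B'=\{t<s<u\le t'\}$, and let $\eta$ be a finite subset of $\{0<s\le t'<u\}$. Below, $X$ and $\chi_j$ are those of $\eta\cup\sigma$.
\begin{itemize}
\item[(i)] If $\phi$ is bounded, measurable and zero outside $B$, then
\[
\int w_{t,t'}(\eta\cup\sigma)\exp\Big(\sum_\sigma\phi-\int(e^\phi-1)\chi_j(u)\,d\mu\Big)\Lambda_B(d\sigma)\le1 .
\]
\item[(ii)] If $C(\cdot)$ is constant on $[t,t']$ and $X(t')\ge0$, then $\int w_{t,t'}(\eta\cup\sigma)\Lambda_{B'}(d\sigma)\ge e^{-\rho(t'-t)}$.
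\end{itemize}
\end{lemma}

\begin{proof}
Take a Poisson process with intensity $e^\phi\mu$ on $\{t<u\le t'\}$ and examine its points by decreasing $u$. Accept $(j,s,u)$ if $X(u)\ge A_j$. This rule makes sense because $X(u)$ depends only on $\eta$ and on the points already accepted. The accepted set $\sigma$ has density
\begin{equation}\label{back}
\prod_\sigma e^\phi\chi_j(u)\cdot\exp\Big(-\int_{\{t<u\le t'\}}e^\phi\chi_j(u)\,d\mu\Big).
\end{equation}
For almost every $\sigma$ no departure time of $\sigma$ is an arrival time, so that $X(u)\ge X(u-)+A_j$ for $(j,s,u)\in\sigma$. If $X\ge0$ on $[t,t']$, all the factors $\chi_j(u)$ in the product are therefore equal to $1$. Hence the integrand in (i) is at most \eqref{back}, which proves (i).

In the situation of (ii), take $\phi=0$. When time runs backwards from $t'$, $X$ decreases only at accepted points, so it stays nonnegative on $[t,t']$. Thus \eqref{back} equals $w_{t,t'}$ almost everywhere, and the integral in (ii) is the probability that $\sigma\subset B'$. This is at least the probability $e^{-\rho(t'-t)}$ that no Poisson point has $s\le t$.
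\end{proof}

Let $\omega$ be the set of accepted customers and let $\phi$ be bounded and zero outside $\{0<s<u\le T\}$. Then
\begin{equation}\label{expo}
\E\exp\Big(\sum_\omega\phi-\int(e^\phi-1)\chi_j(s)\,d\mu\Big)=1,\qquad
\E\exp\Big(\sum_\omega\phi-\int(e^\phi-1)\chi_j(u)\,d\mu\Big)\le e^{\rho(T)} .
\end{equation}
The first relation is the usual exponential martingale. The second follows from Lemma \ref{lem:rev}(i), with $t=0$ and $t'=T$, by integrating $\eta$ against $\Lambda_{\{0<s\le T<u\}}$.

We turn to the operator $\I w(t)=\int_0^t(t-s)^{-\alpha}w(s)\,ds$, acting on locally bounded measurable functions which vanish on $(-\infty,0)$. For $s<t_0<t$ put
\[
P_{t_0}(t,s)=s_\alpha\frac{(t-t_0)^\alpha}{(t_0-s)^\alpha(t-s)},\qquad \tilde w_{t_0}(t)=\int_{-\infty}^{t_0}P_{t_0}(t,s)w(s)\,ds .
\]
As a function of $s$, $P_{t_0}(t,s)$ is an increasing probability density on $(-\infty,t_0)$. It is the overshoot density of Dynkin and Lamperti \cite[Section 8.6]{BGT}. The following facts are classical.

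\begin{lemma}\label{lem:frac}
Let $w$ be real valued and $\zeta=\I w$.
\begin{itemize}
\item[(i)] For almost every $t$ such that $\zeta(t)=\max_{[0,t]}\zeta$, one has $w(t)\ge s_\alpha t^{\alpha-1}\zeta(t)\ge0$. In particular, if $\zeta=0$ on $[0,T]$ then $w=0$ a.e.\ on $[0,T]$.
\item[(ii)] If $w\le0$ a.e.\ on $\{t\le T:\zeta(t)>0\}$, then $\zeta\le0$ on $[0,T]$.
\item[(iii)] For $0\le t_0<t$, one has $\zeta(t)=\zeta(t_0)+\int_{t_0}^t(t-s)^{-\alpha}(w-\tilde w_{t_0})(s)\,ds$.
\end{itemize}
\end{lemma}

\begin{proof}
Marchaud's inversion formula \cite[Section 13.1]{SKM} states that, in $L^1_{loc}$,
\[
w(t)=s_\alpha\Big(t^{\alpha-1}\zeta(t)+(1-\alpha)\lim_{\eps\to0}\int_0^{t-\eps}\frac{\zeta(t)-\zeta(s)}{(t-s)^{2-\alpha}}\,ds\Big).
\]
This gives (i). For smooth $w$ the formula holds at every $t>0$. Suppose that $\max_{[0,T]}\zeta>0$ in (ii). Convolve $w$ and $\zeta$ with a smooth probability density supported in $[0,\eps]$, to obtain $w_\eps$ and $\zeta_\eps=\I w_\eps$, and let $t_\eps$ maximize $\zeta_\eps$ on $[0,T]$. For small $\eps$ the formula gives $w_\eps(t_\eps)>0$. But $\zeta>0$ on $[t_\eps-\eps,t_\eps]$ by uniform continuity, so $w_\eps(t_\eps)\le0$, a contradiction. Finally, (iii) follows by Fubini's theorem from
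\[
s_\alpha\int_0^t\frac{s^\alpha\,ds}{(t-s)^\alpha(s+b)}=1-\Big(\frac b{t+b}\Big)^\alpha,\qquad b>0 .
\]
To check this identity, write $s/(s+b)=1-b/(s+b)$ and substitute $x=(t+b)s/(t(s+b))$ in the second term. Both terms are then beta integrals.
\end{proof}

Put $\Delta_hf=f-f(\cdot-h)$ and $\|f\|_-^2=\int|\hat f(\xi)|^2|\xi|^{\alpha-1}d\xi$. The latter is a constant multiple of $\iint\langle f(s),f(t)\rangle|t-s|^{-\alpha}ds\,dt$. The Fourier multiplier of $\I$ is $\Gamma(1-\alpha)(i\xi)^{\alpha-1}$, whose real part is a positive multiple of $|\xi|^{\alpha-1}$. Hence, for bounded $\R^k$ valued functions $f,f'$ with compact support in $[0,\infty)$, and a fixed diagonal matrix $M$ with positive diagonal,
\begin{equation}\label{coerc}
\int\langle Mf,\I f\rangle\gtrsim\|f\|_-^2,\qquad \Big|\int\langle f',\I f\rangle\Big|\lesssim\|f'\|_-\|f\|_- .
\end{equation}
We also need a standard multiplier property of Besov spaces, whose proof we recall.

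\begin{lemma}\label{lem:mult}
If $|m|\le1$ and $\|\Delta_hm\|_2^2\le h$ for all $h>0$, then $\|mf\|_-\lesssim\|f\|_-$ for all bounded $f$ with compact support, with a constant depending only on $\alpha$.
\end{lemma}

\begin{proof}
The dual norm is that of $\dot H^{(1-\alpha)/2}$, given up to a constant by $\|f\|_+^2=\int_\R\|\Delta_hf\|_2^2|h|^{\alpha-2}dh$. It suffices to prove the bound for this norm. We have
\[
\|mf\|_+^2\le2\|f\|_+^2+2\int|f|^2\Theta,\qquad \Theta(t)=\int_\R|\Delta_hm(t)|^2|h|^{\alpha-2}dh .
\]
For a set $E$ of measure $x$, splitting at $|h|=x$ gives $\int_E\Theta\lesssim x^\alpha$. So the decreasing rearrangement of $\Theta$ satisfies $\Theta^*(x)\lesssim x^{\alpha-1}$, and $\int|f|^2\Theta\lesssim\int_0^\infty f^*(x)^2x^{\alpha-1}dx\lesssim\|f\|_+^2$. The last inequality is the Sobolev embedding of $\dot H^{(1-\alpha)/2}(\R)$ in the Lorentz space $L^{2/\alpha,2}$ \cite{P66}.
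\end{proof}

\subsection{Arbitrary service times: proof of Theorem \ref{th:ins}}\label{sec:ins}

{\bf Step 1: Entropy production.} Let $\eta_t$ be the set of accepted customers with $0<s\le t<u$, and let $\Lambda_t=\Lambda_{\{0<s\le t<u\}}$. With respect to $\Lambda_t$, the set $\eta_t$ has density
\[
f_t(\eta)=\int w_{0,t}(\eta\cup\sigma)\,\Lambda_{\{0<s<u\le t\}}(d\sigma),
\]
and $f_t\le1$ by Lemma \ref{lem:rev}(i). Since $\Lambda_t$ has mass $e^{\rho(t)}$, Jensen's inequality shows that $H(t)=\E\log f_t(\eta_t)$ lies in $[-\rho(t),0]$.

Let $t'=t+h$ and let $B$, $B'$ be as in Lemma \ref{lem:rev}. Write $\omega^o$ for the part of a set $\omega$ with $s\le t$. We have $w_{0,t'}=w_{0,t}w_{t,t'}$. Integrating out the customers with $u\le t$, we see that the pair formed by $\eta_{t'}$ and the set of accepted customers in $B$ has density
\[
f_t((\eta\cup\sigma)^o)\,w_{t,t'}(\eta\cup\sigma)
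\]
with respect to $\Lambda_{t'}(d\eta)\Lambda_B(d\sigma)$. By Lemma \ref{lem:rev}(i), $f_{t'}(\eta)w_{t,t'}(\eta\cup\sigma)$ is a subprobability density. The relative entropy of the first density with respect to the second is $H(t)-H(t')$. Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we obtain
\begin{equation}\label{entropy}
H(t)-H(t')\ge\iint\Big(\sqrt{f_t((\eta\cup\sigma)^o)}-\sqrt{f_{t'}(\eta)}\Big)^2w_{t,t'}(\eta\cup\sigma)\,\Lambda_B(d\sigma)\Lambda_{t'}(d\eta).
\end{equation}
In particular we may define $\eps_t\ge0$ by $\eps_t^2=e^{\rho(h)}(H(t)-H(t+h))$, and
\begin{equation}\label{telescope}
\int_0^{T-h}\eps_t^2\,dt=e^{\rho(h)}\Big(\int_0^hH-\int_{T-h}^TH\Big)\le e^{\rho(h)}h\rho(T).
\end{equation}

\noindent{\bf Step 2: The density hardly depends on the recent customers.} Suppose that $C(\cdot)$ is constant on $[t,t']$. This excludes a set of times $t\in[0,T-h]$ of measure at most $hD$. Let $\Lambda^+$ be the restriction of $\Lambda_{t'}$ to $\{X(t')\ge0\}$, outside of which $f:=f_{t'}$ vanishes, and let $g(\eta)=f_t(\eta^o)$. If $\sigma\subset B'$ then $(\eta\cup\sigma)^o=\eta^o$. Restricting \eqref{entropy} to these $\sigma$ and using Lemma \ref{lem:rev}(ii) gives $\|\sqrt f-\sqrt g\|_{L^2(\Lambda^+)}\le\eps_t$. Therefore $\|f-g\|_{L^1(\Lambda^+)}\le\eps_t(2+\eps_t)$.

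Let $\bar f$ be the conditional expectation of $f$ given $\eta^o$ under the finite measure $\Lambda^+$. As $g$ is a function of $\eta^o$, we have $\|f-\bar f\|_1\le2\|f-g\|_1$, so
\[
\tfrac12\|f-\bar f\|_1\le\min\big(1,\eps_t(2+\eps_t)\big)\le3\eps_t .
\]
The left hand side is the mean total variation distance between the conditional laws of $\eta$ given $\eta^o$ under $f\Lambda^+$ and under $\Lambda^+$. Under $\Lambda^+$, the conditional law of $Z^h(t')$ is $\Erl_h(X^h(t'))$, where $X^h(t')$ is a function of $\eta^o$. By convexity of $d_{TV}$, the integrand of \eqref{ins} at time $t'$ is at most $3\eps_t$. The theorem follows from \eqref{telescope} and the Cauchy--Schwarz inequality. \qed

\medskip
If $V$ has law $\Erl_h(x)$, then for every function $\psi$
\begin{equation}\label{stein}
\E[V_j\,\psi(V-e_j)]=\rho_j(h)\,\E\big[\psi(V)\ind_{[x-AV\ge A_j]}\big],\qquad\text{and so}\qquad \E V_j^2\le\rho_j(h)^2+\rho_j(h).
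\end{equation}

\noindent{\bf Proof of Corollary \ref{cor:mix}.} Let $h=h_n\to\infty$ so slowly that $h/T_n$ and the bound \eqref{ins} tend to $0$. Up to a vanishing error in total variation, we may then suppose that $Z^h(\tau_n)$ has conditional law $\Erl_h(X^h(\tau_n))$. The vector $(Z_j^h(\tau_n)/\rho_j(h))_j$ is bounded in $L^2$. Along a further subsequence, this vector and $X(\tau_n)$ converge jointly in law to some $(a,X)$. Since every $\rho_j(h)\to\infty$, \eqref{stein} gives
\[
\E[a_j\,g(a,X+A_j)]=\E[g(a,X)\ind_{[X\ge A_j]}]
\]
for continuous $g$ with compact support. So the conditional law $\Pi$ of $X$ given $a$ satisfies $\Pi(x+A_j)=a_j\Pi(x)$ for all $x\in\Nb^d$. In particular $\Pi(x+e_i)=q_i\Pi(x)$ for some $q\in[0,1]^d$. If $q_i=1$ this forces $x_i=\infty$ almost surely, and if $q_i<1$ it forces $x_i<\infty$. It follows that $\Pi=\mathcal G_q$. \qed

\subsection{Fat tails: convergence to the limiting system}\label{sec:conv}

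We condition on $Y$ throughout, so that the rates are deterministic and piecewise constant. In Steps 1 to 3 we fix a class $j$, a continuous function $g$ on $\Nb^d$ with $|g|\le1$, and an interval of length $T\le1$ on which $Y$ is constant. We shift time so that this interval is $[0,T]$, write $\lambda_j$ for the value of $\lambda_j(Y)$ there, and drop the superscript $(n)$. The quantities $\mu$ and $\rho_j$ now refer to the rescaled network, and $\chi=\chi_j\ind_{[0,T]}$. Since $\E[L_j\wedge x]\asymp x\wedge x^{1-\alpha}$, we have, uniformly in $n$ and $h$,
\begin{equation}\label{r}
\rho_j(h)\asymp r(h):=n^\gamma h\wedge Nh^{1-\alpha},\qquad \frac{hN}{r(h)}=n^{-\alpha}\vee h^\alpha .
\end{equation}
Also $\rho(T)\lesssim N$, and by (S3) at most $O(N)$ customers are present at any time.

\medskip\noindent{\bf Step 1: Detailed balance on short windows.} Fix $K\ge1$ and define $h$ by $r(h)=K$. Since $\gamma>\alpha$ we have $h\to0$, and so $hN\to0$ by \eqref{r}. Let $\varphi$ be the probability density proportional to $\PP(L_j>nx)\ind_{[0,h]}(x)$. We claim that
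\begin{equation}\label{oneblock}
\limsup_{n\to\infty}\E\Big|\int_0^T\big\{\chi\,g(X)-(\varphi*\chi)\,g(X+A_j)\big\}dt\Big|\lesssim K^{-1/2}.
\end{equation}
For $t\in[h,T]$ put
\[
\Xi(t)=\chi(t)g(X(t))-\frac{Z_j^h(t)}{\rho_j(h)}\,g(X(t)+A_j).
\]
The variable $Z_j^h(t)$ is at most the corresponding number of offered customers, which is Poisson with mean $\rho_j(h)$ and independent of the past before $t-h$. So $\Xi(t)$ has a bounded second moment, also conditionally on that past. If $Z^h(t)$ is resampled from $\Erl_h(X^h(t))$, then by \eqref{stein} $\Xi(t)$ has mean zero and again a bounded second moment. By the Cauchy--Schwarz inequality, the two means differ by at most a constant times the square root of the total variation distance.

Cut $[0,T]$ into $\ell$ equal blocks. Let $U_m$ be the integral of $\Xi$ over the $m$th block, with its first $h$ time units removed. Let $\mathcal F_m$ be generated by the customers who arrived before that block, including their departure times. Theorem \ref{th:ins}, applied conditionally on $\mathcal F_m$ with $D\lesssim N$, gives
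\[
|\E[U_m|\mathcal F_m]|\lesssim\big((e^{\rho(h)}hN)^{1/2}+hN\big)^{1/2}\longrightarrow0 .
\]
The differences $U_m-\E[U_m|\mathcal F_m]$ are orthogonal, with variances $O(\ell^{-2})$. Hence $\limsup_n\E|\int_h^T\Xi|\lesssim\ell^{-1/2}$ for every $\ell$, and this upper limit is zero. Finally, $\rho_j(h)(\varphi*\chi)(t)$ is the compensator of the count $Z_j^h(t)$ with respect to arrival times, so
\[
\E\Big(\frac{Z_j^h(t)}{\rho_j(h)}-(\varphi*\chi)(t)\Big)^2\le\frac1{\rho_j(h)}\lesssim\frac1K .
\]
This proves \eqref{oneblock}.

\medskip\noindent{\bf Step 2: The spectrum of $\chi$.} In this step $h$ is a free parameter. We claim that there is $r_0\ge1$ such that, whenever $h\le1$ and $r(h)\ge r_0$,
\begin{equation}\label{band}
\E\int_{1\le h|\xi|\le2}|\hat\chi(\xi)|^2d\xi\lesssim\delta(h):=r(h)^{-1/2}+(n^{-\alpha}\vee h^\alpha)^{1/2}.
\end{equation}
We may condition on the customers present at time $0$. Let $\mu_j$ be the class $j$ part of $\mu$, and for bounded $\psi$ put
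\[
\mathcal E(\psi)=\int(\psi(u)-\psi(s))(\chi(u)-\chi(s))\,d\mu_j=n^\gamma\lambda_j\int\psi\,\big(2\chi-F*\chi-\check F*\chi\big)\,dt,
\]
where $F$ and $\check F$ are the laws of $L_j/n$ and $-L_j/n$. Let $W(t)=\mathcal E(\ind_{[t,t+h)})$. Then $|W|\le2\rho_j(h)$, and $W(t)\le0$ if $[t,t+h)$ does not meet $[0,T]$.

Fix $\theta\in[0,h)$. Among the cells $[\theta+lh,\theta+(l+1)h)$, $l\in\Z$, a number $J\le3/h$ meet $[0,T]$. We have
\[
\sum_{l\in\Z}|W(\theta+lh)|=\max_\psi\mathcal E(\psi),
\]
where $\psi$ ranges over the $2^J$ functions equal to $1$ or to $-1$ on each of these $J$ cells, and to $-1$ elsewhere. For such a $\psi$, let $\phi=\psi(u)-\psi(s)$ on the class $j$ part of $\{0<s<u\le T\}$, and $\phi=0$ elsewhere. Then $|\phi|\le2$ and $\mu(\phi\ne0)\le J\rho_j(h)$. The pairs $(s,u)$ with exactly one endpoint in $[0,T]$ have $\mu_j$ mass $2\rho_j(T)$, so
\[
\mathcal E(\psi)\le4\rho(T)+M^+_\psi+M^-_\psi,\qquad M^+_\psi=\sum_\omega\phi-\int\phi\,\chi(s)\,d\mu,\quad M^-_\psi=\int\phi\,\chi(u)\,d\mu-\sum_\omega\phi .
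\]
Let $0<\vartheta\le1/2$. Apply the first relation of \eqref{expo} to $\vartheta\phi$ and the second to $-\vartheta\phi$. As $e^x-1-x\le x^2$ for $|x|\le1$, we get $\E\exp(\vartheta M^\pm_\psi)\le\exp(\rho(T)+4\vartheta^2J\rho_j(h))$. Therefore
\[
\E\max_\psi M^\pm_\psi\le\frac{J\log2+\rho(T)}\vartheta+4\vartheta J\rho_j(h).
\]
Take $\vartheta=\delta(h)/4$, and note that $1/h+N\le\delta(h)^2r(h)/h$ by \eqref{r}. This yields $\E\sum_l|W(\theta+lh)|\lesssim\delta(h)r(h)/h$. Integrating over $\theta$ and using $|W|\lesssim r(h)$, we obtain
\begin{equation}\label{W}
\E\|W\|_2^2\lesssim\delta(h)\,r(h)^2 .
\end{equation}
On the other hand,
\[
|\hat W(\xi)|=\frac{4|\sin(h\xi/2)|}{|\xi|}\,n^\gamma\lambda_j\big(1-\E\cos(\xi L_j/n)\big)\,|\hat\chi(\xi)| .
\]
By \eqref{tail}, $\PP(1<|x|L_j\le2)\asymp|x|^\alpha$ for small $|x|$. Hence $1-\E\cos(xL_j)\gtrsim1\wedge|x|^\alpha$ for $|x|$ at most some $x_0$, and for all $x$ under (C). If $\gamma\le1$ and $h|\xi|\le2$, then $|\xi|/n\le2/r(h)\le x_0$ once $r_0$ is large. In all cases, $|\hat W(\xi)|\gtrsim r(h)|\hat\chi(\xi)|$ for $1\le h|\xi|\le2$. Now \eqref{band} follows from \eqref{W} and Plancherel's theorem.

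\medskip\noindent{\bf Step 3: From short windows to macroscopic ones.} Let $h$ and $\varphi$ be as in Step 1, with $K\ge r_0^2$, and define $h_0$ by $r(h_0)=\sqrt K$. Let $\beta_\eps=\eps^{-1}\ind_{[0,\eps]}$, with $\eps\le1/4$. We estimate $\E\int|\hat\varphi-\hat\beta_\eps|^2|\hat\chi|^2$ on three ranges, recalling that $\|\chi\|_2\le1$.
\begin{itemize}
\item If $|\xi|\le\eps^{-1/2}$, then $|\hat\varphi-\hat\beta_\eps|\le\eps^{-1/2}(h+\eps)$, which tends to $\eps^{1/2}$.
\item The range $\eps^{-1/2}<|\xi|\le1/h_0$ is covered by $O(\log n)$ bands \eqref{band}, with parameters $2^mh_0\le2\sqrt\eps$, $m\ge0$. Since $r(2x)\ge2^{1-\alpha}r(x)$, its contribution is $O(K^{-1/4}+\eps^{\alpha/4}+n^{-\alpha/2}\log n)$.
\item If $|\xi|>1/h_0$, then $|\hat\beta_\eps|\le2h_0/\eps\to0$. As $\varphi$ is nonincreasing on $[0,\infty)$, also $|\hat\varphi(\xi)|\le\frac12\|\Delta_{\pi/|\xi|}\varphi\|_1\le\rho_j(\pi h_0)/\rho_j(h)\lesssim K^{-1/2}$.
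\end{itemize}
Thus $\limsup_n\E\|\varphi*\chi-\beta_\eps*\chi\|_2^2\lesssim K^{-1/4}+\eps^{\alpha/4}$. Inserting this in \eqref{oneblock} and letting $K\to\infty$ gives
\begin{equation}\label{replace}
\limsup_{n\to\infty}\E\Big|\int_0^T\big\{\chi\,g(X)-(\beta_\eps*\chi)\,g(X+A_j)\big\}dt\Big|\lesssim\eps^{\alpha/8}.
\end{equation}

\noindent{\bf Step 4: Identifying the limit points.} We return to the original time axis. Following \cite{HK94}, consider the random measures $\Gamma_n=dt\,\delta_{X^{(n)}(t)}(dx)$. They belong to the set of measures $\Gamma=dt\,\Pi_t(dx)$ on $[0,\infty)\times\Nb^d$, with $\Pi_t$ a probability, which is compact and metrizable for the vague topology. With such a $\Gamma$ we associate $a_j(t)=\Pi_t(x\ge A_j)$, $v=\nu a$ and $z=z[\Gamma]=\I v$. The maps $\Gamma\mapsto z$ and $\Gamma\mapsto\beta_\eps*(a_j\ind_I)$, for an interval $I$, are continuous for locally uniform convergence.

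Let $\Gamma$ be a subsequential limit in law of $\Gamma_n$. The integral in \eqref{replace} is a bounded continuous function of $\Gamma_n$. We pass to the limit, let $\eps\to0$, and use countably many intervals and functions $g$. This shows that almost surely, for almost every $t$,
\begin{equation}\label{db}
\Pi_t(x+A_j)=a_j(t)\,\Pi_t(x),\qquad x\in\Nb^d,\quad j=1,\dots,k .
\end{equation}
Next, $Z_j^{(n)}(t)/N$ differs from $\int_0^t\lambda_j(Y(s))\,n^\alpha\PP(L_j>n(t-s))\chi_j(s)\,ds$ by a compensated count with variance $O(1/N)$. By \eqref{tail} and dominated convergence, $n^\alpha\PP(L_j>nx)\to\kappa_jx^{-\alpha}$ in $L^1_{loc}$. Hence
\begin{equation}\label{fluid}
Z^{(n)}(t)/N-z[\Gamma_n](t)\longrightarrow0\quad\text{in }L^2,\text{ locally uniformly in }t .
\end{equation}
It follows that $Az\le c$, and that $\int_0^t(c_i-(Az(s))_i)\Pi_s(x_i=m)\,ds=0$ for all $i$, $t$ and $m\in\N$. Call resource $i$ \emph{saturated} at time $t$ if $(Az(t))_i=c_i$. For almost every $t$, the coordinate $x_i$ is thus $\Pi_t$ almost surely infinite unless $i$ is saturated. By Lemma \ref{lem:frac}(i), for almost every $t$,
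\begin{equation}\label{pos}
(Av(t))_i\ge s_\alpha c_i\,t^{\alpha-1}\qquad\text{for every saturated }i .
\end{equation}

Fix a time $t$ with all these properties and an atom $x$ of $\Pi_t$, and let $S=\{i:x_i<\infty\}$. By \eqref{pos}, each $i\in S$ is used by a class $j$ with $a_j>0$. Adding the columns of these classes to $x$ sufficiently often, we obtain by \eqref{db} an atom which dominates every column of $A$. Hence all the $a_j$ are positive. Splitting $m\in\Z^k$ into its positive and negative parts, we then deduce from \eqref{db} that
\begin{equation}\label{atoms}
\Pi_t(x+Am)=\Pi_t(x)\prod_ja_j^{m_j}\qquad\text{whenever }x+Am\ge0 .
\end{equation}
If $(Am)_i\ge0$ for all $i\in S$, this applies to all positive multiples of $m$, so $\langle-\log a,m\rangle\ge0$. The cone $\{m\in\R^k:(Am)_i\ge0,\ i\in S\}$ is generated by its integer points. By Farkas' lemma, $-\log a=A^\top y$ for some $y\ge0$ supported in $S$. This is \eqref{lim2} with $q=e^{-y}$. So $a$ almost surely solves the limiting system, and in particular a solution exists.

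Suppose that $A\Z^k=\Z^d$. Then $A^\top$ is injective and $q$ is unique. By \eqref{atoms}, every $x'$ whose finite coordinates are those of $S$ satisfies $\Pi_t(x')=\Pi_t(x)\prod_{i\in S}q_i^{x'_i-x_i}$. Summability forces $S=\{i:q_i<1\}$, whichever atom $x$ was chosen. Therefore $\Pi_t=\mathcal G_{q(t)}$.

The next subsection shows that $a$ is unique. Then $z[\Gamma_n](t)$ and $\int_0^t\lambda_j(Y(s))\chi_j(s)\,ds$ have deterministic limits given $Y$, and so does $\Gamma_n$ when $A\Z^k=\Z^d$. The latter integral differs from $n^{-\gamma}S^{(n)}_j(t)$ by a martingale with variance $O(n^{-\gamma})$. Together with \eqref{fluid}, this proves \eqref{conv1} and \eqref{conv2}.

\subsection{Fat tails: uniqueness for the limiting system}\label{sec:uniq}

We work on a bounded time interval. For $x$ in the polyhedron $\{x\in\R^k:Ax\le c\}$, let
\[
\NN(x)=\{A^\top y:\ y\ge0,\ y_i=0\text{ if }(Ax)_i<c_i\}
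\]
be the normal cone. There are finitely many such cones, and they are closed. A vector $p$ belongs to $\NN(x)$ if and only if $x$ maximizes $\langle p,\cdot\rangle$ on the polyhedron. In particular
\begin{equation}\label{mono}
\langle p-p',x-x'\rangle\ge0\qquad\text{if }p\in\NN(x),\ p'\in\NN(x').
\end{equation}

Let $a$ be a solution, and put $v=\nu a$ and $p=\log(\nu/v)$. Then $z=\I v$ and $p(t)\in\NN(z(t))$ a.e. The bound \eqref{pos} holds by Lemma \ref{lem:frac}(i). Since $q_i\ge a_j$ when $A_{ij}\ge1$, it bounds all the $q_i$ from below. So $v$ takes its values a.e.\ in a compact subset of $(0,\infty)^k$. For $t_0\ge0$, apply Lemma \ref{lem:frac}(iii) to $(Av)_i$, and then Lemma \ref{lem:frac}(i) with the origin at $t_0$. For almost every $t>t_0$ we get $(A(v-\tilde v_{t_0})(t))_i\ge0$ for all saturated $i$, and hence
\begin{equation}\label{key}
\langle p(t),v(t)-\tilde v_{t_0}(t)\rangle\ge0 .
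\end{equation}

\noindent{\bf Step 1: A stability property.} Suppose that $\nu$ is constant on $(t_0,t_1)$. Let $v^*\in(0,\infty)^k$, $p^*=\log(\nu/v^*)$ and $b\in\R^k$ satisfy
\[
p^*\in\NN(z(t_0)),\qquad\text{and}\qquad\langle p-p^*,b\rangle\le0,\quad|\tilde v_{t_0}+b-v^*|\le\eps\quad\text{a.e.\ on }(t_0,t_1).
\]
We claim that if $\eps\le\eps_0$, then $|v-v^*|\lesssim\eps$ a.e.\ on $(t_0,t_1)$. Here $\eps_0>0$ and the implicit constant may depend on $v^*$ and $p^*$, but not on $t_0$, $t_1$ or $b$.

Let $\zeta(t)=\langle p^*,z(t_0)-z(t)\rangle\ge0$. By Lemma \ref{lem:frac}(iii), $\zeta(t)=\int_{t_0}^t(t-s)^{-\alpha}w(s)ds$ with $w=-\langle p^*,v-\tilde v_{t_0}\rangle$. By \eqref{key}, for some $c_0>0$,
\begin{equation}\label{stab}
w\le\langle p-p^*,v-\tilde v_{t_0}\rangle\le\langle p-p^*,v-v^*\rangle+\eps|p-p^*|\le-c_0|p-p^*|^2+\eps|p-p^*| .
\end{equation}
If $\zeta(t)>0$ then $p^*\notin\NN(z(t))$. The normal cones which do not contain $p^*$ are at distance at least some $\delta_0>0$ from it. Thus $w\le0$ a.e.\ on $\{\zeta>0\}$ when $\eps\le\eps_0:=c_0\delta_0$. By Lemma \ref{lem:frac}, $\zeta=0$ and $w=0$. Now \eqref{stab} gives $|p-p^*|\le\eps/c_0$, which proves the claim.

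\medskip\noindent{\bf Step 2: Left limits.} Fix $t_1>0$, write $\nu$ for $\nu(t_1-)$, and let
\[
R(x)=\sum_jx_j\big(\log(x_j/\nu_j)-1\big).
\]
This function is strongly convex on bounded subsets of $[0,\infty)^k$, and $\nabla R(v(t))=-p(t)$ just before $t_1$. By \eqref{key} and convexity, $R(v)\le R(\tilde v_{t_0})$ a.e.\ on $(t_0,t_1)$ when $t_0$ is close to $t_1$. Let $R^*$ be the essential upper limit of $R(v(t))$ as $t\uparrow t_1$. Since $\tilde v_{t_0}$ is continuous at $t_1$, for some $c_1>0$,
\[
R^*\le R(\tilde v_{t_0}(t_1))\le\int_{-\infty}^{t_0}P_{t_0}(t_1,s)\Big\{R(v(s))-c_1|v(s)-\tilde v_{t_0}(t_1)|^2\Big\}ds .
\]
Put $t_0=t_1-r$ and $s=t_1-rx$. The measure $P_{t_0}(t_1,s)ds$ becomes $s_\alpha(x-1)^{-\alpha}x^{-1}dx$ on $(1,\infty)$. As $r\to0$, the integral of $R(v)$ has upper limit at most $R^*$, so the integral of the square tends to $0$. Hence there are $r_m\to0$ and $v^*\in(0,\infty)^k$ such that $v(t_1-r_m\,\cdot)\to v^*$ in $L^1([1,K])$ for every $K$.

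Choose $K_m\to\infty$ so slowly that $g_m=|v-v^*|\ind_{[t_1-(K_m+2)r_m,\ t_1-r_m]}$ has integral $o(r_m)$. By the Markov and Hardy--Littlewood maximal inequalities, there are $s_m\in[t_1-2r_m,t_1-r_m]$ such that
\[
p(s_m)\in\NN(z(s_m)),\qquad v(s_m)\to v^*,\qquad\sup_{r>0}\frac1r\int_{s_m-r}^{s_m}g_m\to0 .
\]
For $s_m<t\le t_1$, the increasing density $P_{s_m}(t,\cdot)$ is a mixture of uniform densities on intervals $(s_m-r,s_m)$, and gives mass $O(K_m^{-\alpha})$ to $(-\infty,s_m-K_mr_m)$. It follows that $\sup_{(s_m,t_1]}|\tilde v_{s_m}-v^*|\to0$. Moreover $p(s_m)\to p^*=\log(\nu/v^*)$, so $p^*\in\NN(z(s_m))$ for large $m$, because there are finitely many cones. Step 1 on $(s_m,t_1)$, with $b=0$, shows that $v$ has essential left limit $v^*$ at $t_1$.

\medskip\noindent{\bf Step 3: Right limits are determined by the past.} Fix $t_0>0$ and let $v^-$ be the essential left limit of $v$ at $t_0$. Then $\tilde v_{t_0}(t)\to v^-$ as $t\downarrow t_0$. Define $R$ with $\nu=\nu(t_0+)$, and let
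\[
\mathcal T=\{b\in\R^k:(Ab)_i\le0\text{ for all $i$ saturated at }t_0\},
\]
whose polar cone is $\NN(z(t_0))$. Let $v^*=v^-+b$ minimize $R$ on $(v^-+\mathcal T)\cap[0,\infty)^k$. Its coordinates are positive, since otherwise $R$ would decrease in the direction of $v^-$. The optimality conditions for $p^*=\log(\nu/v^*)$ read $p^*\in\NN(z(t_0))$ and $\langle p^*,b\rangle=0$. For $t$ near $t_0$ we have $\NN(z(t))\subset\NN(z(t_0))$, so $\langle p(t),b\rangle\le0$. By Step 1, $v$ has essential right limit $v^*$ at $t_0$. Note that $v^*$ depends on the solution only through its restriction to $[0,t_0]$.

By Lemma \ref{lem:frac}(iii), $z(t)-z(t_0)=(b+o(1))(t-t_0)^{1-\alpha}/(1-\alpha)$. A resource which is saturated shortly after $t_0$ is also saturated at $t_0$, and so must satisfy $(Ab)_i=0$. Therefore
\begin{equation}\label{orth}
\langle p(t),b\rangle=0=\langle p^*,b\rangle\qquad\text{for a.e.\ $t>t_0$ close to $t_0$.}
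\end{equation}

\noindent{\bf Step 4: Half a derivative.} Move the origin to $t_0$, and let $\I$ integrate from this new origin. Put
\[
g=\tilde v_{t_0}-v^-,\qquad w=v-v^*-g,\qquad M=\mathrm{diag}(1/v_j^*),\qquad f=\log\big(1+M(g+w)\big)-Mw .
\]
Then
\[
z(t)-z(0)=\I w(t)+\frac{t^{1-\alpha}}{1-\alpha}\,b,\qquad p-p^*=-Mw-f .
\]
Since $|t\,\partial_tP_0(t,s)|\le P_0(t,s)$, we have $|tg'(t)|\le\int P_0(t,s)|v(s)-v^-|ds\to0$ as $t\downarrow0$. Given a small $\eps>0$, we may thus choose $\delta>0$ so that, a.e.\ on $(0,\delta]$, $\nu$ is constant, \eqref{orth} holds, and $|w|$, $|g|$, $|tg'|$ are at most $\eps$. Set $g$, $w$, $f$ to zero outside $[0,\delta]$. From now on implicit constants depend only on $\alpha$, $k$ and $v^*$. For all $h>0$,
\begin{equation}\label{fg}
|f|\lesssim\eps,\qquad|\Delta_hf|\lesssim|\Delta_hg|+\eps|\Delta_hw|,\qquad\|\Delta_hg\|_2^2\lesssim\eps^2h .
\end{equation}
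For the last bound, use $|\Delta_hg|\le2\eps$ on $[0,2h]\cup[\delta,\delta+h]$ and $|\Delta_hg(t)|\le\eps h/(t-h)$ on $[2h,\delta]$.

Apply \eqref{mono} to the values of $(z,p)$ at times $t$ and $t-h$, replacing the latter by $(z(0),p^*)$ if $t<h$. By \eqref{orth} the terms involving $b$ disappear, and
\[
\langle M\Delta_hw+\Delta_hf,\ \I\Delta_hw\rangle\le0\qquad\text{a.e.\ on }[0,\delta].
\]
We integrate over $[0,\delta]$. As $\I$ only uses past values, \eqref{coerc} gives $\|\ind_{[0,\delta]}\Delta_hw\|_-\lesssim\|\ind_{[0,\delta]}\Delta_hf\|_-$. The remaining parts of $\Delta_hw$ and $\Delta_hf$ are $O(\eps)$ and supported in $[\delta,\delta+h]$. Hence
\begin{equation}\label{shift}
\|\Delta_hw\|_-^2\lesssim\|\Delta_hf\|_-^2+\eps^2h^{2-\alpha}.
\end{equation}
For $\tau>0$ and $\psi\in L^2$ let $Q_\tau(\psi)=\int|\hat\psi(\xi)|^2(1\wedge\tau|\xi|)^{1+\alpha}d\xi<\infty$. Computing the Fourier multipliers gives
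\[
Q_\tau(\psi)\asymp\int_0^\tau\|\Delta_h\psi\|_-^2\,h^{\alpha-2}dh\asymp\tau^{1+\alpha}\int_\tau^\infty\|\Delta_h\psi\|_2^2\,h^{-2-\alpha}dh .
\]
The first expression and \eqref{shift} yield $Q_\tau(w)\lesssim Q_\tau(f)+\eps^2\tau$. The second and \eqref{fg} yield $Q_\tau(f)\lesssim\eps^2\tau+\eps^2Q_\tau(w)$. For $\eps$ small it follows that $\|\Delta_\tau w\|_2^2\lesssim Q_\tau(w)\lesssim\eps^2\tau$. We have proved that $\bar v=(v-v^*)\ind_{[0,\delta]}=g+w$ satisfies
\begin{equation}\label{besov}
\|\bar v\|_\infty\lesssim\eps,\qquad\|\Delta_h\bar v\|_2^2\lesssim\eps^2h\quad\text{for all }h>0 .
\end{equation}

\noindent{\bf Step 5: Conclusion.} Let $v$ and $v'$ come from two different solutions, and let $t_0$ be the largest time up to which they agree a.e. Then $t_0>0$, because no resource is saturated near time $0$. By Step 3 they have the same right limit $v^*$ at $t_0$. Take $t_0$ as origin, and choose $\delta$ so that both satisfy \eqref{besov}. Put $\psi=(v-v')\ind_{[0,\delta]}$. On $[0,\delta]$ we have $z-z'=\I\psi$ and $p-p'=-(M+m)\psi$, where $m$ is diagonal with entries
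\[
m_j=\ind_{[0,\delta]}\Big(\int_0^1\frac{d\theta}{\theta v_j+(1-\theta)v'_j}-\frac1{v_j^*}\Big).
\]
Each $m_j$ is a Lipschitz function of $(\bar v_j,\bar v'_j)$ vanishing at the origin, so it satisfies the bounds \eqref{besov}. By \eqref{mono}, $\int\langle(M+m)\psi,\I\psi\rangle\le0$. Then \eqref{coerc} and Lemma \ref{lem:mult} give
\[
\|\psi\|_-^2\lesssim\|m\psi\|_-\|\psi\|_-\lesssim\eps\|\psi\|_-^2 .
\]
For $\eps$ small this forces $\psi=0$, which contradicts the definition of $t_0$. The proof of Theorem \ref{th:main} is complete. \qed

\section{A remark on the computation of the limit and on its long time behaviour}\label{sec:comp}

As long as no resource is saturated, $a_j=1$ for all $j$ and $z=\I\nu$, which is an infinite server limit of the kind obtained in \cite{R18}. After a time $t_0$, Lemma \ref{lem:frac}(iii) shows that $v=\tilde v_{t_0}$ is the input which would keep the content constant. For a single class this solves the limiting system.

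\medskip\noindent{\bf Proof of Corollary \ref{cor:erlang}.} Take $\gamma=1$ and $n=T_C$. Then $C/n^{1-\alpha}\to c=\lambda\kappa/(1-\alpha)$, so saturation occurs at time $1$. Let $a=1$ on $[0,1]$ and, for $t>1$,
\[
a(t)=\int_0^1P_1(t,s)\,ds=s_\alpha\int_0^{1/t}x^{-\alpha}(1-x)^{\alpha-1}dx=1-B(t),
\]
where we substituted $x=(1-s)/(t-s)$. By Lemma \ref{lem:frac}(iii), $z=c$ on $[1,\infty)$. So $a$ is the solution of the limiting system, with $q=a$, and the two statements follow from \eqref{conv1} and \eqref{conv2}. \qed

\medskip
For a network the solution is in general not explicit, but \eqref{pos} is enough to determine the limit of the total content.

\medskip\noindent{\bf Proof of Corollary \ref{cor:lp}.} Let $x^*$ attain the maximum, and put $u(t)=t^{1-\alpha}v(t)/s_\alpha$. By \eqref{pos}, for almost every $t$ we have $(Au(t))_i\ge c_i\ge(Ax^*)_i$ for all saturated $i$, so $\langle p(t),u(t)-x^*\rangle\ge0$. The concave function
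\[
\Phi_t(x)=(1-\alpha)\log t\,\sum_jx_j+\sum_jx_j\Big(1+\log\frac{\nu_j(t)}{s_\alpha x_j}\Big)
\]
has gradient $p(t)$ at $u(t)$. Hence $\Phi_t(x^*)\le\Phi_t(u(t))$. The second sum in $\Phi_t$ is bounded above on $[0,\infty)^k$ and bounded at $x^*$, uniformly in $t$. Therefore $\sum_ju_j(t)\ge\sum_jx^*_j-O(1/\log t)$ for almost every $t\ge2$. Finally,
\[
z(t)=s_\alpha\int_0^1u(ty)\,y^{\alpha-1}(1-y)^{-\alpha}dy
\]
is an average of $u$, so Fatou's lemma gives $\liminf_{t\to\infty}\sum_jz_j(t)\ge\sum_jx_j^*$. The reverse inequality holds at all times, because $z(t)\ge0$ and $Az(t)\le c$. \qed

\end{document}
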